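# REINFORCEMENT LEARNING AND OPTIMAL PRICE WARS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most profitable symmetric cartel under imperfect monitoring alternates between a reward phase and a price war. This paper determines when actor-critic pricing algorithms can learn it. The threshold is the price firms would set if they maximized *relative* profit. With concave best-response problems and for almost every discount factor, an interior optimal cartel is stable if its war price lies above this threshold and unstable if it lies below. This holds for any number of firms, all learning rates, and any mix of best-response and gradient learners. In the unstable case, if the harshest punishment is needed, no finite state variable brings symmetric equilibria that are stable at all learning rates close to the optimal payoff. In one linear-demand market, collusion is an equilibrium, yet identical algorithms can learn no regular symmetric collusive equilibrium, whatever they remember. A price floor removes the obstacle.

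**JEL classification.** C62, C73, D43, L41.

**Keywords.** Algorithmic Collusion, Optimal Cartels, Correspondence Principle, Relative Profit.

A natural benchmark for the harm that pricing algorithms can do is the best equilibrium available to a cartel. Possnig 2025 adopts this benchmark and identifies learnable equilibria with stable rest points of a differential equation. Theorem 4 of that paper gives one sufficient condition for the optimal cartel to be learned and another for it not to be, each bounding the sensitivity of the public signal by an unspecified constant. But an optimal cartel also solves a design problem. What does optimality itself imply about stability?

I show that it reduces the question to one comparison of prices. The reward phase of an optimal cartel is always stable on its own, and the feedback between the phases is always too weak to change the outcome. The war phase is stable when its price exceeds the relative-profit price, and unstable when it falls short. Monitoring and patience matter only through the war price.

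I then ask whether a designer can avoid the instability by giving up a little profit and using a richer state variable. If stability is required at all learning rates, this fails: the loss is bounded away from zero, uniformly in the number of states. I finish with linear-demand examples, price floors, and fluctuating demand.

## Related Literature

Firstly, the learning model is that of Possnig 2025, which is the closest work. Its results on optimal collusion concern two firms. Its Proposition 3 treats unequal learning rates under an assumption of real eigenvalues, and treats gradient learners only at static Nash. Theorem 1 below needs none of these restrictions.

For finite action sets, Ashkenazi-Golan et al. 2024 show that every strict finite-state perfect public equilibrium is locally learnable. The obstruction found here is absent from that setting, where best responses are locally constant at a strict equilibrium. Wang and Wu 2026 obtain collusion by stochastic stability under a different learning rule, and Calvano et al. 2021 simulate Q-learning under imperfect monitoring.

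Secondly, the cartels are those of Porter 1983, Green and Porter 1984, and Abreu, Pearce, and Stacchetti 1986. Lemma 1 restates the two-phase characterization of the last paper, in a scalar form similar to Cronshaw and Luenberger 1994.

Thirdly, I use the correspondence principle of Samuelson 1947 (see also Dixit 1986 and Echenique 2002) to pass from comparative statics to stability. Stability at all adjustment speeds goes back to Metzler 1945, as does the device of speeding up one coordinate. The relative-profit equilibrium is known from evolutionary and imitation models (Schaffer 1989, Vega-Redondo 1997). Here it arises although nobody imitates or compares profits. I know of no earlier link between it and the stability of optimal cartels.

## I. Learning in a Repeated Bertrand Game

### I.A. Payoffs and Monitoring

There are $n\ge2$ firms with prices in $Y=[\underline p,\bar p]$ and discount factor $\delta$. Put $r=(1-\delta)/\delta$. Firm $i$ earns $\pi^i(\boldsymbol p)=(p_i-c)X(p_i,\boldsymbol p_{-i})$. Demand $X\geq0$ is $\mathcal C^2$, and is symmetric and strictly increasing in rivals' prices.

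When all firms charge $p$, write $\pi(p)$ for profit and $\pi_1,\pi_2,\pi_{11},\pi_{12}$ for its partial derivatives. Subscript 1 refers to the own price and subscript 2 to one rival's price. Define
$$e(p)=\pi_2(p)-\pi_1(p),\qquad k(p)=\pi_{11}(p)-\pi_{12}(p).$$

**Assumption 1.**

1. *On $Y$, $k<0$ and $\pi_{11}+(n-1)\pi_{12}<0$. There is an interior static Nash price $p_N>c$, with profit $\pi_N$.*
2. *There is $p_E<p_N$ such that $e(p)$ has the sign of $p-p_E$ on $Y$.*

Own profit minus average rival profit has own-price derivative $-e$, so I call $p_E$ the *relative-profit price*. In terms of the own- and cross-price elasticities $\xi_o,\xi_c$,
$$p>p_E\iff \frac{p-c}{p}\,(\xi_c-\xi_o)>1 .$$

After each period firms observe a signal $a\in\Omega\subseteq\mathbb R$. It has density $g(a;P)>0$ with respect to Lebesgue or counting measure, where $P=\sum_ip_i$. The map $P\mapsto g(\cdot;P)$ is $\mathcal C^2$ into $L^1$. For bounded $\varphi$, write $\langle\varphi\rangle(P)=\int\varphi(a)g(a;P)\,da$. Primes on such expressions denote derivatives in $P$.

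A *state variable* is a finite set of commonly observed states with transition probabilities $f(s'\mid s,a)$. A policy assigns a price $\rho_{is}$ to each state. The expected discounted profit from state $s$ is $W^i(\boldsymbol\rho,s)$.

### I.B. Optimal Cartels

An *$R$-contract* is a price $p$ and a function $\varphi:\Omega\to[0,R]$ such that $x=p$ maximizes
$$\pi^i(x,p,\dots,p)+\langle\varphi\rangle\big(x+(n-1)p\big) \tag{1}$$
over $Y$. With $u=\pi(p)+\langle\varphi\rangle(np)$, its *reward value* and *war value* are
$$v_A=u-R-\pi_N,\qquad v_B=\pi_N-u .$$
Let $H_A(R)$ and $H_B(R)$ be their maxima over $R$-contracts.

**Lemma 1.** *There is a largest $R^*$ with $H_A(R^*)+H_B(R^*)\ge rR^*$, and equality holds there. The best and worst values of pure strongly symmetric perfect public equilibria are*
$$\bar V=\frac{\pi_N+H_A(R^*)}{1-\delta},\qquad \underline V=\frac{\pi_N-H_B(R^*)}{1-\delta}.$$

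**Assumption 2.** *Collusion is possible: $H_A(R^*)>0$. Moreover, for all $\boldsymbol p\in Y^n$,*
$$\frac{\partial^2\pi^i}{\partial p_i^2}(\boldsymbol p)+\frac{R^*}{2}\int|g_{PP}(a;P)|\,da<0 .$$

The inequality makes (1) strictly concave for all $R$ up to and slightly beyond $R^*$. It therefore excludes markets in which a distant deviation binds.

An *optimal cartel* is a pair of $R^*$-contracts $(p_s,R^*f_s)$ attaining $H_s(R^*)$, for $s\in\{A,B\}$. In phase $s$ firms charge $p_s$, and the next phase is $A$ with probability $f_s(a)$. This is an equilibrium with values $\bar V$ and $\underline V$, and it satisfies $p_B\le p_N<p_A$ (Appendix B.A). Call it *interior* if both prices are interior.

### I.C. Learning in Reduced Form

Policies follow
$$\dot\rho_{is}=\alpha_{is}F_{is}(\boldsymbol\rho),\qquad \alpha_{is}>0. \tag{2}$$
Each firm uses one of two critics.

- Under actor-critic Q-learning (ACQ), $F_i$ is the best response to $\boldsymbol\rho_{-i}$ minus $\boldsymbol\rho_i$.
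- Under gradient learning, $F_i$ is the own gradient of $W^i$, projected at the boundary of $Y$. The initial distribution is one from which all states are reached.

Rates may differ across states, as they do when states are updated at different frequencies. Algorithms are *identical* if all firms use the same critic and rates.

**Definition 1.** *A symmetric stationary equilibrium is **regular** if, in each state with a boundary price, the Bellman maximand has a nonzero derivative at that price. It is **stable** if all eigenvalues of the Jacobian of (2) in the interior prices have negative real part, and **unstable** if one has positive real part. It is **robustly stable** if it is stable for all critics and all rates.*

Boundary prices can be omitted because, near a regular equilibrium, (2) returns them to the boundary whatever the other prices do.

Under its assumptions on transitions, stepsizes and noise, Possnig 2025 (Theorems 1 and 2) shows that the algorithms converge to a stable interior equilibrium with positive probability, and to an unstable one with probability zero. This is the sense in which I speak of learning. The formal results below concern (2).

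## II. Learning the Optimal Cartel: Main Results

Assumptions 1 and 2 are maintained. A discount factor is *generic* if it lies outside a Lebesgue-null set that depends only on profits and the signal (Appendix B.B).

**Theorem 1.** *Let $\delta$ be generic, and take an interior optimal cartel.*

1. *If $p_B>p_E$, it is robustly stable. All eigenvalues are real and negative.*
2. *If $p_B<p_E$, it is unstable for all critics and all rates.*

The proof uses concavity only at the optimum. It suffices that (1) has a unique maximizer there, with a negative second derivative.

**Proof Sketch of Theorem 1.** When a rival raises its price, a firm can cut its own by the same amount and leave the signal unaffected. By the envelope theorem, the effect on its value is $e=\pi_2-\pi_1$.

At an optimum, stronger incentives must make the war harsher, since otherwise the designer would weaken them. If $e(p_B)>0$, a harsher war has a lower price, so the price moves in the direction in which it is pushed. If $e(p_B)<0$, a harsher war has a *higher* price. The optimum then lies where prices move against incentives, which is the mark of instability. Finally, $R^*$ rises with $\delta$, and this forces the feedback between the phases to have gain below one.

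Theorem 1 concerns a single state variable. Let $V_{\rm learn}$ be the supremum of the values of robustly stable equilibria, over *all* state variables and initial states.

**Theorem 2.** *Let $\delta$ be generic.*

1. *If some optimal cartel has $p_B>p_E$ or $p_B=\underline p$, then $V_{\rm learn}=\bar V$. Two states suffice.*
2. *Suppose that every optimal cartel has $\underline p<p_B<p_E$, and that*
$$H_A(R)<H_A(R^*)\quad\text{for all }R<R^*. \tag{3}$$
*Then $V_{\rm learn}<\bar V$. More precisely, there are $\varepsilon>0$ and $\theta<\infty$, independent of the state variable, with the following property. Every regular equilibrium worth more than $\bar V-\varepsilon$ in some state is unstable under ACQ with rate $\theta$ in a lowest-value state and rate 1 elsewhere.*

Condition (3) says that the harshest punishment is needed. It holds automatically if $g_P/g$ has an atomless distribution at every $P$, as with additive Gaussian noise (Appendix B.D).

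**Proof Sketch of Theorem 2.** For part 2, a nearly optimal equilibrium contains a nearly optimal war. Returning to the war state creates feedback that might stabilize it. But a return rule with enough feedback would also yield a better punishment, contradicting optimality.

## III. Applications

### III.A. Linear Demand

Let $n=2$, $c=0$ and $X=1-p_i+p_j$. Then $\pi(p)=p$, $p_N=1$ and $p_E=1/2$. The signal is binary: an alarm sounds with probability $\beta b(P)$, where $b$ is decreasing.

**Proposition 1.** *Let $Y=[0.4,1.3]$ and $b(P)=(M-P)^3$, with $M\in[2.8,3.2]$, $0<\beta\le1/14$ and $r/\beta\in[3.6,3.9]$. Then Assumptions 1 and 2 and condition (3) hold. Every optimal cartel is interior, with $p_B=(M-1)/4$.*

For generic $\delta$, the optimal cartel is thus robustly stable when $M>3$ and always unstable when $M<3$. Both cases occur with arbitrarily insensitive monitoring, provided firms are correspondingly patient.

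### III.B. Collusion That Cannot Be Learned

In the next market, instability removes all the gains from collusion. This happens at every vector of rates shared by the firms, including equal rates in all states.

**Theorem 3.** *In the linear market let $Y=[0.1,1.1]$, $\beta=0.01$, $r=0.041$, and*
$$b(P)=0.09+(2-P)_+^3-7.5\,(P-2)_+^3 .$$

1. *Assumptions 1 and 2 hold, and $(1-\delta)\bar V>1.09\,\pi_N$.*
2. *For every state variable and all identical algorithms, every regular equilibrium that charges more than $p_N$ in some state is unstable.*
3. *If the lowest permitted price is raised to $0.25$, there is a robustly stable equilibrium worth more than $1.09\,\pi_N$ per period.*

### III.C. Analysis of a Price Floor

Part 3 reflects a general effect.

**Proposition 2.** *Let $\delta$ be generic, and take an interior optimal cartel with $p_B<p_E$. Impose a price floor $q<p_B$ close enough to $p_B$. Then the same state variable has a robustly stable equilibrium with war price $q$, whose value tends to $\bar V$ as $q\uparrow p_B$.*

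Such a floor does not bind in the optimal cartel, so it may look harmless. Under learning, it stops the downward drift of the war price and lets the algorithms settle on nearly optimal collusion.

### III.D. Extension to Fluctuating Demand

Let profits depend on a demand state $z$, observed before pricing. It follows a finite irreducible Markov chain with matrix $Q$, independently of prices and signals. Define $H_{zA}$, $H_{zB}$ and $p_E(z)$ as before, and put $H(R)_z=H_{zA}(R_z)+H_{zB}(R_z)$.

The vector $R^*$ is now the largest solution of
$$R=\delta Q\,\big(H(R)+R\big). \tag{4}$$
An optimal cartel has states $(z,s)$, with contracts attaining $H_{zs}(R_z^*)$. Impose Assumptions 1 and 2 for each $z$.

**Theorem 4.** *Let $\delta$ be generic, and take an interior optimal cartel with $p_B(z)\ne p_E(z)$ for all $z$. Let $\ell$ be the number of demand states with $p_B(z)<p_E(z)$.*

1. *For identical algorithms, the Jacobian restricted to perturbations common to all firms has exactly $\ell$ eigenvalues with positive real part, and none on the imaginary axis.*
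2. *If demand is i.i.d. and $\ell=0$, the cartel is robustly stable.*

A single demand state with too deep a war, however rare, therefore destabilizes the cartel.

## IV. Conclusion

The learnability of an interior optimal cartel can be read from the margin and two elasticities during its price wars. When wars are too deep, robust learning gives a strictly lower bound on the best collusive payoff than equilibrium does, and a price floor can close the gap.

The results concern symmetric rest points, so they do not bound the profits of asymmetric equilibria or of learning cycles. I leave open the case $p_B=p_E$, markets in which distant deviations bind, and whether Theorem 2(2) holds with $\theta=1$ in every market.

## Appendix A. The Linearized Dynamics

Fix a regular equilibrium with values $W$. Let $T_{ss'}=\langle f(s'\mid s,\cdot)\rangle$, evaluated at the price index of state $s$, and let $Z=(I-\delta T)^{-1}$. For interior states $s,s'$ put
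$$h_s=\pi_{11}+\delta(T''W)_s,\qquad d_s=nh_s-(n-1)k_s,\qquad C_{ss'}=(\delta T'Z)_{ss'}\,e_{s'} .$$
By Lemma 1 and Assumption 2, $h_s<0$. Moreover, $|h_s|$ is bounded above and away from zero, uniformly over state variables. Define
$$G^+=\operatorname{diag}(d)+(n-1)C,\qquad G^-=\operatorname{diag}(k)-C,$$
$$\mathcal G=\Pi\otimes G^++(I-\Pi)\otimes G^-,$$
where $\Pi$ is the $n\times n$ matrix with all entries $1/n$.

**Lemma 2.**

1. *The Jacobian of (2) in the interior prices is $\Lambda\mathcal G$, with $\Lambda$ positive and diagonal. For an ACQ firm, $\Lambda_{is}=\alpha_{is}/|h_s|$.*
2. *For each interior state $s$ there is $\psi:\Omega\to[0,1]$ such that*
$$G^+_{ss}=d_s-(n-1)e_s\frac{\langle\psi\rangle'}{r+\langle\psi\rangle}. \tag{5}$$

*Proof.* Let $\Phi_{is}=\partial\pi^i/\partial p_i+\delta(T'W^i)_s$. At the equilibrium this vanishes in interior states.

Differentiate $W^i=\pi^i+\delta TW^i$ with respect to an interior price. This gives $\partial W^i(s')/\partial\rho_{is}=Z_{s's}\Phi_{is}$. At the equilibrium it also gives $\partial W^i(s')/\partial\rho_{js}=Z_{s's}e_s$ for $j\ne i$. Hence $D\Phi$ has own blocks $\operatorname{diag}(h)$ and cross blocks $\operatorname{diag}(h-k)+C$. That is, $D\Phi=\mathcal G$.

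The gradient critic is $\Phi_{is}$ times a positive occupation weight. For ACQ, the Bellman maximands remain strictly concave near the equilibrium. The best response is therefore unique and continuous, keeps its boundary prices, and solves $\Phi_{is}=0$ in the other states. The implicit function theorem gives part 1.

For part 2, note that $0\le Z_{s's}\le Z_{ss}$, and set
$$\psi(a)=1-\sum_{s'}f(s'\mid s,a)\,Z_{s's}/Z_{ss}.$$
From $Z=I+\delta TZ$ we get $\delta Z_{ss}=1/(r+\langle\psi\rangle)$. Also $(\delta T'Z)_{ss}=-\delta Z_{ss}\langle\psi\rangle'$. ∎

With two states, let $T_s=\langle f_s\rangle$. The switching probabilities are $\sigma_A=1-T_A$ and $\sigma_B=T_B$. Put
$$\iota_A=1,\quad \iota_B=-1,\qquad t_s=\iota_sT_s',\qquad \kappa=r+\sigma_A+\sigma_B .$$
Then $(1,-1)Z=(1,-1)/(\delta\kappa)$. After reversing the sign of the $B$ coordinates, which changes no eigenvalue,
$$C_{ss'}=t_se_{s'}/\kappa. \tag{6}$$

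## Appendix B. Proofs

### B.A. Proof of Lemma 1

Bounded sets of functions $\varphi$ are weak* sequentially compact. On them, $\langle\varphi\rangle(P)$ and its first two derivatives are jointly continuous. So limits of contracts are contracts, the maxima $H_s$ are attained, and each $H_s$ is upper semicontinuous.

Each $H_s$ is bounded, and static Nash shows that it is nonnegative. It is also nondecreasing: when the range $R$ is enlarged, $v_B$ is preserved by keeping $\varphi$, and $v_A$ by adding a constant to $\varphi$. Thus $R^*$ exists, and monotonicity forces equality at $R^*$.

Take an equilibrium whose continuation values have supremum $W^+$ and infimum $W^-$, and put $R=\delta(W^+-W^-)$. After any history, let $\varphi(a)$ be $\delta$ times the excess of the expected continuation value over $W^-$. With the current price this forms an $R$-contract, and the current value is $u+\delta W^-$. Therefore
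$$(1-\delta)W^+\le\pi_N+H_A(R),\qquad (1-\delta)W^-\ge\pi_N-H_B(R). \tag{7}$$
Subtracting gives $R\le R^*$, so all values lie in $[\underline V,\bar V]$.

Conversely, take two $R$-contracts with $v_A+v_B=rR>0$, and set $f_s=\varphi_s/R$. By the one-shot deviation principle they form an equilibrium, with per-period values $\pi_N+v_A$ and $\pi_N-v_B$. If $R^*=0$, use static Nash. ∎

We also record the order of prices.

- If $p\le p_N$, then $v_A\le\pi(p)-\pi_N\le0$.
- If $p>p_N$, the deviation to $p_N$ gives $u>\pi_N$, so $v_B<0$.

Hence $p_B\le p_N<p_A$ in every optimal cartel. If $p_B=p_N$, then $f_B=0$ almost everywhere and $H_B(R^*)=0$. Call this case *Nash reversion*.

### B.B. Consequences of Optimality

Let $K_A(R)$ and $K_B(R)$ be the maxima that define $H_A$ and $H_B$, with the price fixed at $\bar p$ and $\underline p$ respectively. They equal $-\infty$ when no contract exists. Both are concave, since the constraints and objectives are linear in $(R,\varphi)$.

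Among discount factors with $R^*>0$, call $\delta$ *generic* if:

- $R^*(\cdot)$ is differentiable at $\delta$;
- each $H_s$ is differentiable at $R^*$;
- each $K_s$ that is finite at $R^*$ is finite nearby and differentiable at $R^*$.

Almost every such $\delta$ is generic. Indeed, the equation $R^*=\delta(H_A+H_B+R^*)$ and monotonicity give
$$R^*(\delta')\ge(\delta'/\delta)\,R^*(\delta)\quad\text{for }\delta'>\delta. \tag{8}$$
So $R^*(\cdot)$ is monotone and, where it is positive, has a locally Lipschitz inverse on its range. Null sets of $R$ therefore pull back to null sets of $\delta$. Monotone and concave functions are differentiable almost everywhere, which proves the claim.

For generic $\delta$, put $m_s=H_s'(R^*)\ge0$.

**Lemma 3.** *For generic $\delta$, $m_A+m_B<r$. In each phase of an optimal cartel with an interior price,*
$$(m_s+\sigma_s)\,d_s=-(n-1)\,t_se_s. \tag{9}$$
*If $p_s\neq p_N$, then $t_s,\sigma_s>0$. Under Nash reversion, $t_B=\sigma_B=m_B=0$ and $d_B<0$.*

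*Proof.* Differentiating $H_A(R^*)+H_B(R^*)=rR^*$ in $\delta$ gives
$$(r-m_A-m_B)\frac{dR^*}{d\delta}=\frac{R^*}{\delta^2}>0 .$$
As $dR^*/d\delta\ge0$, the first claim follows. Under Nash reversion, $f_B=0$ and $H_B$ vanishes on $[0,R^*]$, which gives the last claim.

Now let $p_s\ne p_N$ be interior. The first-order condition is $R^*T_s'=-\pi_1(p_s)$. So $t_s>0$, and then $\sigma_s>0$ because $g>0$. For $p$ near $p_s$ define
$$R_s(p)=-\pi_1(p)/T_s'(np).$$
By concavity, $(p,R_s(p)f_s)$ is an $R_s(p)$-contract. Its value for phase $s$ is
$$v_s(p)=\iota_s\big(\pi(p)-\pi_N\big)-R_s(p)\,\sigma_s(np).$$
Differentiating at $p_s$,
$$R_s'=-d_s/T_s',\qquad v_s'=\iota_s(n-1)e_s-\sigma_sR_s' .$$
Since $v_s(p)\le H_s(R_s(p))$ with equality at $p_s$, we have $v_s'=m_sR_s'$. Rearranging gives (9). ∎

### B.C. Proof of Theorem 1

Since $p_A>p_N>p_E$, we have $e_A>0$ and $d_A<0$. By Lemma 3, $\sum_s(m_s+\sigma_s)<\kappa$.

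*Part 1.* Suppose first that $p_E<p_B<p_N$, and let $E=\operatorname{diag}(e_s/t_s)$, which is positive. By (6), both $EG^+$ and $EG^-$ are symmetric, and $EG^-$ is negative definite. For $x\ne0$, (9) and the Cauchy–Schwarz inequality give
$$\frac{x^\top EG^+x}{n-1}=\frac{(\sum_se_sx_s)^2}{\kappa}-\sum_s\frac{(e_sx_s)^2}{m_s+\sigma_s}<0 .$$
So $(I\otimes E)\mathcal G$ is symmetric and negative definite. The matrix $\Lambda\mathcal G$ is a positive diagonal matrix times this one, so its eigenvalues are real and negative.

Under Nash reversion, row $B$ of $C$ vanishes, and $\mathcal G$ is block triangular by phases. Block $s$ is symmetric, with eigenvalues $G^+_{ss}$ and $G^-_{ss}$. These are negative by (6) and Lemma 3, and the same conclusion follows.

*Part 2.* Now $e_B<0<d_B$. By (6) and (9),
$$\det G^+=d_Ad_B\,\frac{r-m_A-m_B}{\kappa}<0,$$
$$\det G^-=k_Ak_B\Big(1+\sum_s\frac{t_se_s}{\kappa|k_s|}\Big).$$
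Since $h_B<0$, we have $d_B<(n-1)|k_B|$. Hence
$$\frac{t_B|e_B|}{\kappa|k_B|}=\frac{m_B+\sigma_B}{\kappa}\cdot\frac{d_B}{(n-1)|k_B|}<1,$$
and $\det G^->0$. Thus
$$\det(\Lambda\mathcal G)=\det\Lambda\,\det G^+\,(\det G^-)^{n-1}<0 .$$
A real matrix of even order with negative determinant has a positive eigenvalue. ∎

### B.D. Proof of Theorem 2

*Part 1.* By Theorem 1, we may assume that at least one price is on the boundary. For $R$ slightly below $R^*$, choose an $R$-contract for each phase as follows.

- If $p_s\neq p_N$ is interior, then $e_s>0$, so $R_s'\ne0$. Use the contract from Lemma 3 with $R_s(p)=R$.
- Under Nash reversion, use $(p_N,0)$.
- If $p_s$ is on the boundary, then $K_s\le H_s$ with equality at $R^*$, so $K_s'(R^*)=m_s$. Take a contract attaining $K_s(R)$. Mix its $\varphi$, with weight $(R^*-R)^2$, with that of an $R$-contract at the same price for which (1) has a nonzero derivative. Such a contract is obtained by scaling up one of smaller range.

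In each case the value is $w_s=H_s(R^*)+m_s(R-R^*)+o(R^*-R)$. Since $m_A+m_B<r$, the number $\tilde R=(w_A+w_B)/r$ exceeds $R$ for $R$ close to $R^*$. It tends to $R^*$.

Add $\tilde R-R$ to $\varphi_A$, and regard both contracts as $\tilde R$-contracts. By Appendix B.A they form an equilibrium. It is regular, and its value tends to $\bar V$.

At most one phase $s$ is interior. If there is none, or if it is Nash reversion, robust stability is immediate. Otherwise $G^-_{ss}<0$. Since $\kappa\ge r+\sigma_s$, (9) also gives
$$\limsup_{R\uparrow R^*}G^+_{ss}\le d_s\,\frac{r-m_s}{r+\sigma_s}<0 .$$
So $\mathcal G$ is symmetric and negative definite for $R$ close to $R^*$.

*Part 2, step 1: a bound on feedback.* Take an optimal war contract, so that $e_B<0<d_B$. Put $\zeta=-(n-1)e_B/d_B$. I claim that, at $P=np_B$,
$$\langle\psi\rangle+\zeta\langle\psi\rangle'\ge-m_B\quad\text{for all }\psi:\Omega\to[0,1]. \tag{10}$$

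Replace $f_B$ by $f_B+\eta(\psi-f_B)$ for small $\eta\geq0$. Since $d_B\ne0$, the first-order condition has a solution $p(\eta)$ with $p'(0)=-R^*\langle\psi-f_B\rangle'/d_B$. These are $R^*$-contracts, so optimality requires
$$0\le u'(0)=(n-1)e_B\,p'(0)+R^*\langle\psi-f_B\rangle=R^*\big(\langle\psi-f_B\rangle+\zeta\langle\psi-f_B\rangle'\big).$$
By (9), $\langle f_B\rangle+\zeta\langle f_B\rangle'=\sigma_B-\zeta t_B=-m_B$. This proves (10).

*Step 2: a positive diagonal entry.* I claim that there are $\varepsilon,\gamma>0$ such that, whenever $W^+>\bar V-\varepsilon$, every lowest-value state $s$ is interior and has $G^+_{ss}\ge\gamma$.

Otherwise, take a sequence of counterexamples, indexed by $j$, with $\varepsilon,\gamma\to0$. By (3) and (7), $\delta(W^+-W^-)\to R^*$, so $W^-\to\underline V$. Along a subsequence, the contracts at the chosen states converge to an optimal war contract. Their prices are therefore eventually interior, with $d_j\to d_B>0$ and $\zeta_j=-(n-1)e_j/d_j\to\zeta$.

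Fix $m'\in(m_B,r)$. By (10) and $L^1$ continuity, for large $j$ we have $\langle\psi\rangle+\zeta_j\langle\psi\rangle'\ge-m'$ at $P=np_j$, uniformly in $\psi$. Then (5) yields
$$G^+_{ss}=d_j\,\frac{r+\langle\psi\rangle+\zeta_j\langle\psi\rangle'}{r+\langle\psi\rangle}\ge d_j\,\frac{r-m'}{r+1}.$$
This is bounded away from zero, a contradiction.

*Step 3: an unstable eigenvalue.* On common perturbations, the ACQ Jacobian is $\operatorname{diag}(\alpha)J$, where $J=\operatorname{diag}(|h|)^{-1}G^+$. In the maximum row sum norm, $\|\delta T'Z\|\le\max_P\|g_P\|_1/r$. So there are constants $L,\gamma'>0$, independent of the state variable, with $\|J\|\le L$ and $J_{ss}\ge\gamma'$.

By the Schur complement, $\lambda>L$ is an eigenvalue if
$$\lambda/\theta-J_{ss}-J_{s,-s}(\lambda I-J_{-s,-s})^{-1}J_{-s,s}=0 .$$
The last term is at most $L^2/(\lambda-L)$ in absolute value. Put $\lambda_0=L+2L^2/\gamma'$ and take $\theta>2\lambda_0/\gamma'$. The left side is negative at $\lambda_0$ and positive for large $\lambda$, so it has a positive root. ∎

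*Sufficient condition for (3).* Suppose that $H_A(R)=H_A(R^*)$ for some $R<R^*$, and take a contract attaining $H_A(R)$. Its penalty $\chi=R-\varphi$ is nonzero, since its price exceeds $p_N$. By Assumption 2, it minimizes $\langle\chi\rangle$ among penalties in $[0,R^*]$ with the same $\langle\chi\rangle'$.

On some set of positive measure, $\chi$ is bounded away from $0$ and $R^*$, and can be perturbed in both directions. Minimality forces $g_P/g$ to be constant on that set. So (3) holds whenever $g_P/g$ is atomless.

### B.E. Proofs of Proposition 1 and Theorem 3

In the linear market, $\pi_1=1-p$, $e=2p-1$, $\pi_{11}=-2$ and $\pi_{12}=1$. So Assumption 1 holds. The inequality in Assumption 2 reads $\beta R^*|b''|<2$.

A price $p>1$ requires a penalty after an alarm, and a price $p<1$ requires a bonus. The required size is $\omega(p)/\beta$, or at least this at a boundary price. The resulting best reward value (for $p>1$) or war value (for $p<1$) is $v(p)$, where
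$$\omega(p)=\frac{|p-1|}{|b'(2p)|},\qquad v(p)=|p-1|-\omega(p)\,b(2p).$$
Set $\omega(1)=v(1)=0$. Then $H_A(R)$ and $H_B(R)$ are the maxima of $v$ subject to $\omega(p)\le\beta R$, over $p\ge1$ and $p\le1$ respectively.

*Proposition 1.* Here $v(p)=|p-1|\,(1-(M-2p)/3)$. On $p\le1$ it is uniquely maximized at $p_0=(M-1)/4$, with value $(5-M)^2/24<0.21$. On $p\ge1$ it is at most $0.28$.

Hence $\beta R^*<0.5/3.6=5/36$. Since $|b''|\le14.4$, the concavity condition holds. Next,
$$\frac{v(p_0)}{\omega(p_0)}=\frac{(5-M)(M+1)^2}{8}>3.9\ge\frac r\beta .$$
So $\beta R^*\ge\omega(p_0)$, and $p_B=p_0$.

On $p\ge1$, both $v$ and $\omega$ increase strictly, and $\omega(1.3)\geq5/18>\beta R^*$. So $p_A$ is interior, $H_A(R^*)>0$, and (3) holds. ∎

*Theorem 3, part 1.* For $w,y>0$,
$$\omega(1-w)=\frac1{12w},\qquad v(1-w)=w-\frac23w^2-\frac{0.0075}{w},$$
$$\omega(1+y)=\frac1{90y},\qquad v(1+y)=y+\frac23y^2-\frac{0.001}{y}.$$
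Thus $\omega(1.1)=\omega(0.25)=1/9$, and
$$v(1.1)+v(0.1)<0.449<\frac{4.1}{9}<0.461<v(1.1)+v(0.25). \tag{11}$$
The right half of (11) gives $\beta R^*\ge1/9$, so $H_A(R^*)\ge v(1.1)>0.096$. Also $H_A+H_B\le0.1+0.375$, so $\beta R^*<0.116$. Since $|b''|\le10.8$, Assumption 2 holds.

*Part 2.* Take a regular equilibrium on any state variable. In a state with price 1, $b'(2)=0$, so the corresponding row of $C$ vanishes.

Let $U$ be the set of the other interior states. In these, $b''/b'=1/(p-1)$. The first-order condition then gives $\delta(T''W)_s=1$, so $d_s=1$. For every $\psi$ with values in $[0,1]$,
$$-\frac{\beta|b'|}{r+\beta b}\le\frac{\langle\psi\rangle'}{r+\langle\psi\rangle}\le\frac{\beta|b'|}{r+1-\beta b}<0.1 .$$
If $e_s\ge0$, then $e_s\le1.2$, and (5) gives $G^+_{ss}>0$. If $e_s<0$, the price is $1-w$ with $0.5<w<0.9$, and (5) gives
$$G^+_{ss}\ge1-\frac{12w^2(2w-1)}{4.19+8w^3}>0,$$
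because $16w^3-12w^2<2$ on this interval.

For identical algorithms, the Jacobian on common perturbations is $G^+$ with its rows scaled by positive numbers. It is block triangular. If $U\ne\emptyset$, its $U$-block has positive trace, and the equilibrium is unstable.

If $U=\emptyset$, only the prices $0.1$, $1$ and $1.1$ are used. Put $R=\delta(W^+-W^-)$. The derivation of (7), restricted to these prices, gives $rR\le v(1.1)+v(0.1)$. By (11), $\beta R<1/9=\omega(1.1)$. So the price $1.1$ is not used.

*Part 3.* Charge $1.1$ in phase $A$ and $0.25$ in phase $B$, and switch phase at every alarm. Then $R=\delta(W_A-W_B)$ satisfies
$$\beta R=\frac{0.85}{4.1+0.03+3.465}\in\Big(\frac19,\,0.112\Big).$$
The Bellman maximands are strictly concave, and their derivatives point strictly outward at both prices. So this is a regular equilibrium with no interior price, and it is robustly stable. Its per-period value in phase $A$ is $1.1-0.03\,\beta R>1.09$. ∎

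### B.F. Proof of Proposition 2

On symmetric policies, $(\Phi_A,\Phi_B)$ has Jacobian $G^+$ at the optimum. Here $G^+_{AA}=d_A\big(1-(m_A+\sigma_A)/\kappa\big)<0$. So for war prices $q$ near $p_B$, the equation $\Phi_A=0$ has a solution $p_A(q)$. Along it, at $q=p_B$,
$$\frac{d\Phi_B}{dq}=\frac{\det G^+}{G^+_{AA}}>0 .$$
Hence $\Phi_B<0$ for $q$ slightly below $p_B$. The Bellman maximands remain strictly concave, so $(p_A(q),q)$ is a regular equilibrium under the floor $q$.

By continuity, $G^\pm_{AA}<0$ and the value tends to $\bar V$. Only phase $A$ is interior, so $\mathcal G$ is symmetric and negative definite. ∎

### B.G. Proof of Theorem 4

Apply Appendix B.A in each demand state, with $R=\delta Q(W^+-W^-)$. This gives (4), whose largest solution exists by Tarski's theorem.

Inequality (8) holds componentwise. So for almost every $\delta$, $R^*$ is differentiable and the derivatives $m_{zs}=H_{zs}'(R^*_z)$ exist. Identity (9), and the sign statements that follow it in Lemma 3, hold in each state $(z,s)$ with the same proof.

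Let $\mathcal M=\delta Q\operatorname{diag}(1+m_{zA}+m_{zB})$. Differentiating (4),
$$\frac{dR^*}{d\delta}=\mathcal M\,\frac{dR^*}{d\delta}+\frac{R^*}{\delta}.$$
Both $R^*$ and its derivative are strictly positive. Hence the nonnegative matrix $\mathcal M$ has spectral radius below one.

Reverse the signs of the $B$ coordinates. For a common perturbation $x$, let $y$ be the induced change in $\delta Q\big(W(\cdot,A)-W(\cdot,B)\big)$. The differentiated value equations give $(n-1)(Cx)_{zs}=t_{zs}y_z$ and
$$y_z=\delta\sum_{z'}Q_{zz'}\Big[(n-1)\sum_se_{z's}x_{z's}+(1-\sigma_{z'A}-\sigma_{z'B})\,y_{z'}\Big]. \tag{12}$$

*Part 1.* Let $\Lambda$ now denote the diagonal scaling shared by the firms. Consider
$$\Lambda\big(\operatorname{diag}(d)+\mu(n-1)C\big),\qquad \mu\in[0,1].$$
Every $d_{zs}$ is nonzero, and exactly $\ell$ of them are positive. So it suffices to exclude eigenvalues on the imaginary axis for every $\mu$.

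Suppose $x$ is an eigenvector with eigenvalue $\mathrm i\nu$, where $\nu$ is real. Then $x_{zs}=\mu t_{zs}y_z/(\mathrm i\nu/\Lambda_{zs}-d_{zs})$. By (9),
$$(n-1)e_{zs}x_{zs}=(m_{zs}+\sigma_{zs})\,\vartheta_{zs}\,y_z,\qquad \vartheta_{zs}=\frac{\mu d_{zs}}{d_{zs}-\mathrm i\nu/\Lambda_{zs}} .$$
Each $\vartheta_{zs}$ satisfies $|\vartheta_{zs}-\frac12|\le\frac12$. Since $\sigma_{zA}+\sigma_{zB}\le2$, it follows that
$$\Big|1-\sum_s\sigma_{zs}(1-\vartheta_{zs})+\sum_sm_{zs}\vartheta_{zs}\Big|\le1+m_{zA}+m_{zB}.$$
Now (12) gives $|y|\le\mathcal M|y|$. So $y=0$, and then $x=0$, a contradiction.

*Part 2.* Let every row of $Q$ equal $(q_z)$. Then (12) gives
$$C_{zs,z's'}=\frac{t_{zs}\,q_{z'}\,e_{z's'}}{\kappa},\qquad \kappa=r+\sum_{z,s}q_z\sigma_{zs}.$$
The bound on the spectral radius of $\mathcal M$ becomes $\sum_{z,s}q_zm_{zs}<r$. States with Nash reversion split off as stable triangular blocks. On the remaining states, the proof of Theorem 1(1) applies with $E=\operatorname{diag}(q_ze_{zs}/t_{zs})$. ∎
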